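\documentclass[12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\lat}{\mathsf{LAT}}
\newcommand{\elat}{\mathsf{ELAT}}
\newcommand{\wlat}{\mathsf{WLAT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\J}{\mathcal{J}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hpi}{\widehat{\pi}}

\title{Short Proofs for the A Priori Traveling Repairman}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{a priori} traveling repairman problem (TRP), each vertex of a rooted symmetric metric is active independently with its own probability. One must order the vertices in advance so as to minimize the expected sum of arrival times when only the active ones are visited. G{\o}rtz, Nagarajan and Navidi obtained a constant-factor approximation by a reduction, losing a factor $6.27$, to the case of uniform probabilities, which van Ee and Sitters had solved. We give a short proof of the constant-factor approximation that uses neither result: one greedy clustering step turns the problem into a deterministic TRP. We also give a short proof of the reduction to uniform probabilities, which lowers its loss to $2.51$.
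\end{abstract}

\noindent\textbf{Keywords:} Traveling Repairman Problem, A Priori Optimization, Approximation Algorithms

\section{Introduction}

Routes often have to be planned before the demand is known. In \emph{a priori} optimization~\cite{BJO}, the planner knows a distribution over inputs and commits to one master solution, which a fixed rule then adapts to the input that occurs. In routing problems the master solution is an order of all potential customers, and the rule is to skip those who need no visit.

This note concerns the traveling repairman objective, the total waiting time of the customers. G{\o}rtz, Nagarajan and Navidi~\cite{GNN} proved that its \emph{a priori} version has a constant-factor approximation when customers are active independently. We show that this theorem follows in a few elementary steps from the corresponding theorem for the deterministic problem.

\subsection{Problem Definition.}

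Let $(V,d)$ be a symmetric metric on $n$ vertices with a root $r$. Distinct vertices may be at distance zero. A \emph{tour} is an ordering of $V$ that starts at $r$, and the \emph{latency} of a vertex is its distance from $r$ along the tour. The traveling repairman problem (TRP) asks for a tour of minimum total latency.

In the \emph{a priori} TRP, a random \emph{active set} $A$ contains each vertex $v$ independently with a given probability $p_v$. We set $p_r=1$ and call $\sum_{u\in U}p_u$ the \emph{mass} of a set $U$. The instance is \emph{uniform} if all non-root vertices have the same probability.

For a master tour $\tau$, a set $B\subseteq V$ and a vertex $v$, let $\lat_\tau^B(v)$ be the length of the path that starts at $r$, visits in order the vertices of $B$ preceding $v$ in $\tau$, and ends at $v$. This length does not depend on whether $v\in B$. The objective is therefore
\begin{equation}\label{eq:obj}
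\elat_\tau=\E\Big[\sum_{v\in A}\lat_\tau^A(v)\Big]=\sum_{v\in V}p_v\,\E\big[\lat_\tau^A(v)\big],
\end{equation}
and $\opt$ denotes its minimum. By the triangle inequality, adding vertices to $B$ never decreases $\lat_\tau^B(v)$. We call this \emph{monotonicity}. In particular $\lat_\tau^B(v)\ge d(r,v)$.

\subsection{Results.}

Our main contribution is a direct proof of the main theorem of~\cite{GNN}, in the following form.

\begin{theorem}\label{thm:main}
The \emph{a priori} TRP with arbitrary independent probabilities has a deterministic constant-factor approximation algorithm. More precisely, a deterministic reduction turns any $\alpha$-approximation algorithm for TRP into a $402\alpha$-approximation algorithm for this problem.
\end{theorem}

The only outside result needed is that TRP has a deterministic polynomial-time algorithm with constant ratio $\alpha$~\cite{Blum}; one may take $\alpha=3.6$~\cite{CGRT}. The factor $402$ is large, and we have not tried to optimize it.

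The earlier proof has two parts: the algorithm of~\cite{vES} for uniform instances, and a reduction to such instances that loses a factor $6.27$. Section~\ref{sec:main} replaces both. That reduction is also of interest in itself, because it transfers any guarantee for the uniform case. So in Section~\ref{sec:unif} we give it a short proof too, with a smaller constant.

\begin{theorem}\label{thm:unif}
A deterministic reduction turns any $\rho$-approximation algorithm for uniform \emph{a priori} TRP into a $2.51\rho$-approximation algorithm for \emph{a priori} TRP with arbitrary independent probabilities.
\end{theorem}

As in~\cite{GNN}, the uniform instance consists of co-located copies of the vertices. The longest step in~\cite{GNN} is an exchange argument that makes the copies of each vertex consecutive in the tour. We avoid it by keeping one random copy of each vertex.

\subsection{Related Work.}

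The \emph{a priori} model goes back to Jaillet and Bertsimas; see~\cite{BJO}. For the \emph{a priori} traveling salesman problem (TSP) with independent activations, Shmoys and Talwar~\cite{ST} gave a randomized $4$-approximation. Blauth, Neuwohner, Puhlmann and Vygen~\cite{BNPV} improved the ratio to $3.1$, and Christalla, Puhlmann and Traub~\cite{CPT} treated asymmetric distances. The last two papers also reduce to uniform probabilities, for the tour-length objective.

For the \emph{a priori} TRP, van Ee and Sitters~\cite{vES} gave the first constant factor for uniform instances and asked about the general case, which~\cite{GNN} settled. From~\cite{GNN} we take the use of copies and the idea of postponing vertices of very small probability. Our Lemmas~\ref{lem:Y}, \ref{lem:thin} and~\ref{lem:optJ} are variants of steps in that paper, and are proved here in full.

The other tools are classical. Karger and Minkoff~\cite{KM} gathered a constant amount of probability mass at hubs to build Steiner trees for random terminals. We select hubs by the filtering rule used for $k$-median in~\cite{CGTS}. Serving vertices by round trips from a backbone, and charging these trips to distances between active vertices, follows~\cite{ST}. Concatenating tours of doubling length is due to Blum et al.~\cite{Blum}. What we add is a deterministic instance that combines these tools, and its comparison with the optimal master tour in Lemmas~\ref{lem:tree} and~\ref{lem:opt}.

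\section{\emph{A Priori} TRP via Deterministic TRP}\label{sec:main}

Suppose that each vertex $v$ is served, when active, by a round trip from a \emph{hub} $h(v)$ at distance $D_v$. In expectation this delays each later vertex by $2p_vD_v$. A customer who is always present, at distance $p_vD_v$ from the hub, causes the same delay.

So let $G$ be the complete graph with lengths $d$, together with a new leaf $v'$ for each vertex $v$, joined to $h(v)$ by an edge of length $p_vD_v$. The distances between the leaves form a metric
\[
d'(u,v)=p_uD_u+d(h(u),h(v))+p_vD_v\qquad(u\ne v).
\]
The \emph{weighted latency} of a tour $\pi$ is the deterministic quantity
\[
\wlat_\pi=\sum_v p_v\cdot(\text{latency of $v$ in $\pi$ under $d'$}).
\]
Algorithm~\ref{alg:main} chooses the hubs and then approximately minimizes $\wlat$. Throughout, $\eps=1/2000$.

\begin{algorithm}[ht]
\caption{Reducing \emph{a priori} TRP to deterministic TRP}\label{alg:main}
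\begin{algorithmic}[1]
\State $Y\gets\{v\in V: p_v<\eps/n\}$ and $X\gets V\setminus Y$.
\State For $v\in X$, let $R_v\ge0$ be least such that $\{u\in X: d(u,v)\le R_v\}$ has mass at least $1/2$.
\State Make $r$ a hub. Scan the other $v\in X$ by non-decreasing $R_v$, and make $v$ a hub if all existing hubs are at distance more than $2R_v$ from it.
\State For $v\in X$, let $h(v)$ be a nearest hub and $D_v\gets d(v,h(v))$.
\State\label{step:trp} Use a TRP algorithm to find a tour $\pi$ of $X$ that approximately minimizes $\wlat_\pi$.
\State \Return $\pi$ followed by the vertices of $Y$ in any order.
\end{algorithmic}
\end{algorithm}

\subsection{Overview of Analysis.}

The \emph{cluster} of a hub $s$ is $C_s=\{v\in X: h(v)=s\}$. Lemma~\ref{lem:hubs} shows that every cluster has constant mass and that every vertex is close to its hub. Lemma~\ref{lem:alg} bounds the expected latency of a tour in terms of its weighted latency.

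It then remains to exhibit a tour of weighted latency $O(\opt)$. We follow the optimal master tour and connect a hub as soon as mass $1/4$ of its cluster has appeared. The mass that has appeared pays for the connection (Lemma~\ref{lem:tree}). The later part of the cluster pays for the vertices that had to wait (Lemma~\ref{lem:opt}). The set $Y$ is removed only so that the weights can be simulated by polynomially many copies; Section~\ref{sec:overall} deals with this.

\subsection{Analysis for Vertices in $X$.}

In this subsection the instance is restricted to $X$, and $\opt_X$ denotes its optimal value.

\begin{lemma}\label{lem:hubs}
Every cluster has mass at least $1/2$, and $D_v\le4\,\E[d(v,A\setminus\{v\})]$ for every $v\ne r$.
\end{lemma}
\begin{proof}
Hubs are chosen by non-decreasing radius, starting from $R_r=0$. So distinct hubs $s,t$ satisfy $d(s,t)>2\max\{R_s,R_t\}$. Hence $s$ is the unique nearest hub of each vertex within distance $R_s$ of $s$, and these vertices have mass at least $1/2$.

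The scan ensures $D_v\le2R_v$. The vertices at distance less than $R_v$ from $v$ have mass less than $1/2$, so with probability at least $1/2$ none of them is active. Thus $\E[d(v,A\setminus\{v\})]\ge R_v/2\ge D_v/4$.
\end{proof}

\begin{lemma}\label{lem:alg}
Every tour $\pi$ of $X$ satisfies $\elat_\pi\le\wlat_\pi+\opt_X$.
\end{lemma}
\begin{proof}
Write $\pi=(v_0,v_1,\dots)$ with $v_0=r$. To reach $v_i$, walk through $h(v_0),\dots,h(v_i)$, make a round trip from $h(v_j)$ to each active $v_j$ with $j<i$, and finish at $v_i$. By the triangle inequality,
\[
\E\big[\lat_\pi^A(v_i)\big]\le\sum_{j<i}\Big(2p_{v_j}D_{v_j}+d\big(h(v_j),h(v_{j+1})\big)\Big)+D_{v_i}.
\]
Since $D_r=0$, the sum over $j<i$ is at most the latency of $v_i$ under $d'$. So $\elat_\pi\le\wlat_\pi+\sum_vp_vD_v$. As $r$ is a hub, $\sum_vp_vD_v\le\sum_vp_v\,d(r,v)\le\opt_X$.
\end{proof}

Now name the vertices $0,1,2,\dots$ in the order of an optimal master tour $\tau$, so that $r=0$. Let $\delta_u$ be the distance from $u$ to the last active vertex before it, with $\delta_0=0$. Let $P_k$ be the path that visits the active vertices among $0,\dots,k$ in order. Since $\delta_u$ is independent of the event $u\in A$, the expected length of $P_k$ is
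\[
\lambda_k=\sum_{u\le k}p_u\,\E[\delta_u],
\]
which is non-decreasing in $k$. We have $\lambda_v\le\E[\lat_\tau^A(v)]$, and Lemma~\ref{lem:hubs} gives $D_u\le4\,\E[\delta_u]$. Therefore
\begin{equation}\label{eq:lower}
\sum_vp_v\lambda_v\le\opt_X\qquad\text{and}\qquad\sum_{u\le k}p_uD_u\le4\lambda_k.
\end{equation}
For a hub $s$, let $m_s$ be the least $k$ such that $C_s\cap\{0,\dots,k\}$ has mass at least $1/4$. For a vertex $v$, put $k(v)=\max\{v,m_{h(v)}\}$.

\begin{lemma}\label{lem:tree}
For every $k$, some connected subgraph of $G$ of length at most $25\lambda_k$ contains $r$ and all leaves $v'$ with $k(v)\le k$.
\end{lemma}
\begin{proof}
Take the random path $P_k$. Join each hub $s$ with $m_s\le k$ to the nearest vertex of $P_k$, and add the edge from $h(v)$ to $v'$ for each $v$ with $k(v)\le k$. This subgraph is connected and contains the required vertices.

Consider a hub $s$ with $m_s\le k$. Every $u\in C_s$ with $u\le k$ satisfies $d(s,P_k)\le D_u+\delta_u$. These vertices have mass at least $1/4$, so
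\[
d(s,P_k)\le4\sum_{u\in C_s,\ u\le k}p_u(D_u+\delta_u).
\]
The clusters are disjoint. By~\eqref{eq:lower}, the path, the hub edges and the leaf edges thus have expected total length at most $\lambda_k+4(4\lambda_k+\lambda_k)+4\lambda_k=25\lambda_k$. Some outcome of $A$ meets this bound.
\end{proof}

\begin{lemma}\label{lem:opt}
Some tour $\sigma$ of $X$ satisfies $\wlat_\sigma\le400\,\opt_X$.
\end{lemma}
\begin{proof}
Put $\ell_v=\lambda_{k(v)}$. Given $t\ge0$, apply Lemma~\ref{lem:tree} to the largest $k$ with $\lambda_k\le t$ and double the edges. This gives a closed walk from $r$, of length at most $50t$, through all leaves $v'$ with $\ell_v\le t$.

Concatenate these walks for $t=0,a,2a,4a,\dots$ until all leaves are visited, where $a$ is the least positive $\ell_v$ (if there is one). Each leaf $v'$ lies on one of these walks with $t\le2\ell_v$, so it is reached within distance $100t\le200\ell_v$. Let $\sigma$ start at $r$ and list the other vertices by the first visits to their leaves. Then $\wlat_\sigma\le200\sum_vp_v\ell_v$.

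In a cluster $C_s$, the vertices $v<m_s$ have mass less than $1/4$, and each has $\ell_v=\lambda_{m_s}$. The other vertices have mass more than $1/4$ by Lemma~\ref{lem:hubs}, and each has $\ell_v=\lambda_v\ge\lambda_{m_s}$. So the first group contributes no more to $\sum_vp_v\ell_v$ than the second. Hence $\sum_vp_v\ell_v\le2\sum_vp_v\lambda_v\le2\,\opt_X$ by~\eqref{eq:lower}.
\end{proof}

\subsection{Overall Analysis.}\label{sec:overall}

We first account for the vertices in $Y$.

\begin{lemma}\label{lem:Y}
Let $\pi$ be a tour of $X$ with $\elat_\pi\le c\,\opt_X$, where $c\ge1$. Appending $Y$ in any order gives a master tour $\bar\pi$ with $\elat_{\bar\pi}\le(1+2\eps)\,c\,\opt$.
\end{lemma}
\begin{proof}
Let $Z=\sum_{v\in Y}p_v\,d(r,v)$. Monotonicity gives $\opt\ge\opt_X+Z$. The length of the path through $A\cap X$ is the latency of its last vertex, so its expectation is at most $\elat_\pi$. Inserting a return to the root after this path, and after each active vertex of $Y$, shows that
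\[
\E\big[\lat_{\bar\pi}^A(v)\big]\le2\,\elat_\pi+2Z+d(r,v)\qquad\text{for all }v\in Y.
\]
Since $Y$ has mass at most $\eps$, we get $\elat_{\bar\pi}\le(1+2\eps)(\elat_\pi+Z)\le(1+2\eps)\,c\,\opt$.
\end{proof}

To simulate the weights, set $\eta=\eps^2/n$ and $t_v=\lfloor p_v/\eta\rfloor=O(n)$. For $v\in X$ we have $\eta\le\eps p_v$, so
\begin{equation}\label{eq:copies}
(1-\eps)\,p_v\le\eta\,t_v\le p_v.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In Step~\ref{step:trp}, replace each non-root vertex $v$ of $(X,d')$ by $t_v$ co-located copies and run the $\alpha$-approximation algorithm for TRP. By~\eqref{eq:copies} and Lemma~\ref{lem:opt}, its tour has total latency at most $400\alpha\,\opt_X/\eta$. Let $\pi$ list the vertices in the order of their first copies. The latency of $v$ in $\pi$ under $d'$ is at most that of each of its copies, so~\eqref{eq:copies} gives $\wlat_\pi\le400\alpha\,\opt_X/(1-\eps)$. By Lemmas~\ref{lem:alg} and~\ref{lem:Y}, the approximation ratio is at most
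\[
(1+2\eps)\Big(\frac{400\alpha}{1-\eps}+1\Big)\le402\alpha.\qedhere
\]
\end{proof}

\section{\emph{A Priori} TRP via the Uniform Distribution}\label{sec:unif}

We now prove Theorem~\ref{thm:unif} by analyzing Algorithm~\ref{alg:unif} and then removing its random choices. We keep $X$, $Y$, $\eta$ and $t_v$ as above. From Section~\ref{sec:main} we use only Lemma~\ref{lem:Y} and~\eqref{eq:copies}.

\begin{algorithm}[ht]
\caption{Reducing \emph{a priori} TRP to the uniform case}\label{alg:unif}
\begin{algorithmic}[1]
\State Form an instance $\J$ from $(X,d)$ by replacing each $v\ne r$ with a set $S_v$ of $t_v$ co-located copies, each active with probability $\eta$.
\State Run the $\rho$-approximation algorithm on $\J$ to get a master tour $\hpi$.
\State\label{step:rep} Choose representatives $x_v\in S_v$ uniformly and independently.
\State Let $\pi$ start at $r$ and list $X\setminus\{r\}$ in the order of the representatives in $\hpi$.
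\State \Return $\pi$ followed by the vertices of $Y$ in any order.
\end{algorithmic}
\end{algorithm}

Let $A$ be the active set of the instance restricted to $X$, and $\hA$ that of $\J$. Let $B$ consist of $r$ and all $v$ with $S_v\cap\hA\ne\emptyset$. Each $v\ne r$ lies in $B$ independently with probability $q_v=1-(1-\eta)^{t_v}$. Since $\eta t_v\le1$, we have $(1-1/e)\,\eta t_v\le1-e^{-\eta t_v}\le q_v\le\eta t_v$. So by~\eqref{eq:copies},
\[
\beta p_v\le q_v\le p_v,\qquad\text{where }\beta=(1-1/e)(1-\eps).
\]

\begin{lemma}\label{lem:thin}
For every tour $\tau$ of $X$ and every $v\in X$,
\[
\beta^2\,\E\big[\lat_\tau^A(v)\big]\le\E\big[\lat_\tau^B(v)\big]\le\E\big[\lat_\tau^A(v)\big].
\]
\end{lemma}
\begin{proof}
We may generate $B$ from $A$ by keeping $r$, and keeping each other $u\in A$ independently with probability $q_u/p_u\ge\beta$. Monotonicity gives the upper bound. An edge of the path defining $\lat_\tau^A(v)$ remains on the path defining $\lat_\tau^B(v)$ whenever its ends other than $r$ and $v$ are kept. This has probability at least $\beta^2$, which gives the lower bound.
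\end{proof}

\begin{lemma}\label{lem:optJ}
The optimal value of $\J$ is at most $\opt_X$.
\end{lemma}
\begin{proof}
In an optimal master tour $\tau$ of $X$, replace each $v\ne r$ by its copies. The resulting tour has expected latency $\sum_{v\ne r}\eta t_v\,\E[\lat_\tau^B(v)]$, which is at most $\opt_X$ by~\eqref{eq:copies} and Lemma~\ref{lem:thin}.
\end{proof}

\begin{lemma}\label{lem:rep}
For every master tour $\hpi$ of $\J$, the random tour $\pi$ satisfies
\[
\E[\elat_\pi]\le\frac{\elat_{\hpi}}{(1-\eps)\beta^2}.
\]
\end{lemma}
\begin{proof}
Generate the representatives from $\hA$, separately for each $v$: choose $x_v$ uniformly from $S_v\cap\hA$ if $v\in B$, and uniformly from $S_v$ otherwise. By symmetry, $x_v$ is uniform on $S_v$ given either case. So the representatives are distributed as in Step~\ref{step:rep}, and $\pi$ is independent of $B$. We take $A$ independent of $\pi$ as well.

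Fix $v\ne r$. The representatives of $B\setminus\{r,v\}$ all lie in $\hA\setminus S_v$, and this set is independent of $x_v$. Lemma~\ref{lem:thin} and two uses of monotonicity now give
\[
\beta^2\,\E\big[\lat_\pi^A(v)\big]
\le\E\big[\lat_\pi^B(v)\big]
\le\E\big[\lat_{\hpi}^{\hA\setminus S_v}(x_v)\big]
\le\frac1{t_v}\sum_{x\in S_v}\E\big[\lat_{\hpi}^{\hA}(x)\big].
\]
Multiply by $p_v\le\eta t_v/(1-\eps)$, sum over $v$, and apply~\eqref{eq:obj} to both instances.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
In Step~\ref{step:rep}, fix the representatives one at a time, each time minimizing the conditional expectation of $\elat_\pi$. The resulting tour satisfies the bound of Lemma~\ref{lem:rep}. By Lemmas~\ref{lem:optJ} and~\ref{lem:Y}, the approximation ratio is at most
\[
\frac{1+2\eps}{(1-\eps)^3}\Big(\frac e{e-1}\Big)^2\rho<2.51\rho.
\]

It remains to compute the conditional expectations. Let $Q$ consist of $r$ and the representatives of $A\setminus\{r\}$, and let $\prec$ be the order of $\hpi$. The total latency is the sum of $d(x,y)$ over all triples $x\prec y\preceq z$ such that $Q$ contains $x,y,z$ and nothing strictly between $x$ and $y$. With any representatives fixed, the sets $Q\cap S_v$ remain independent, and each takes at most $t_v+1$ values with known probabilities. So the probability that a given triple contributes is a product with one factor for each $v$, and can be computed in polynomial time.
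\end{proof}

\end{document}
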